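\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\W}{\mathsf{W}}
\newcommand{\Wp}{\mathsf{W}_p}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\KL}{\mathsf{KL}}
\DeclareMathOperator{\Range}{Range}

\begin{document}

\title{Outlier-Robust Wasserstein Estimation:\\ Duality, Entropy, and Minimax Rates}
\author{Claude}
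\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Wasserstein distance $\Wp$ is a natural loss for generative models, whose distributions are often mutually singular. General guarantees for fitting such models to contaminated data include the error of the empirical measure, which is of order $n^{-1/k}$ in dimension $k$ however simple the model is. We replace this term with one governed by the metric entropy of the model. The resulting oracle inequality holds for every $p\in[1,\infty)$, under misspecification and an unknown fraction of adversarial outliers. It rests on the range-penalized dual of outlier-robust optimal transport, and on a new optimal matching theorem for an empirical measure that is observed through a limited number of bits. For families of $N$ Lipschitz generators with latent dimension $k\ge3$, we determine the worst-case minimax risk up to constants and find a phase transition at the Sobolev exponent $p=2k/(k-2)$. Below this exponent, and in particular for $\W_2$, the minimax rate over all $\beta$-H\"older generators is $n^{-\beta/(2\beta+k-2)}$, with no assumption of injectivity, manifold structure, or a density. For parametric generators with Gaussian input, we obtain a robust, nearly parametric $\W_2$ rate that is free of both the latent and the ambient dimension.
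\end{abstract}

\section{Introduction}

A generative model describes data as the image of simple noise under a map, called the generator. Two generators that are uniformly close can produce mutually singular distributions, so likelihoods and the Hellinger distance are poorly suited to these models. A standard alternative \citep{arjovsky2017} is the $p$-Wasserstein distance on a metric space $(\cX,\sd)$,
\[
\Wp(\mu,\nu):=\Big(\inf_{\pi\in\Pi(\mu,\nu)}\int \sd(x,y)^p\dd\pi(x,y)\Big)^{1/p},
\]
where $\Pi(\mu,\nu)$ is the set of couplings of $\mu$ and $\nu$.

A single distant outlier can dominate $\Wp$. For this reason \citet{nietert2022} introduced a robust distance $\Wp^\eps$, which discards an $\eps$-fraction of each argument. They proved robustness guarantees in the population limit, derived a dual form, and used it to train generative models on contaminated data. They also asked for sharper statistical bounds and for finite-sample robustness guarantees. Their later paper \citep{nietert2023} gives such guarantees for minimum distance estimation under $\Wp^\eps$. The sampling term there is the distance between the clean distribution and its empirical measure, so the bounds are optimal only up to the suboptimality of the empirical measure. This leaves out most structured models, whose purpose is to improve on the empirical measure.

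For Hellinger loss, the theory of \citet{lecam1973} and \citet{birge1983} gives a general answer. A model with covering numbers $N(\delta)$ can be estimated robustly to the accuracy $\delta$ that solves $n\delta^2=\log N(\delta)$. This paper develops the corresponding theory for $\Wp$.

\subsection{Contributions}

Let $\nu_n$ be the empirical measure of $n$ independent draws from $\nu$. We introduce the \emph{compressed empirical distance}
\begin{equation}\label{eq:Gamma}
\Gamma_n(\nu,N):=\sup_J\Big(\E\,\Wp\big(\E[\nu_n\mid J],\,\nu\big)^p\Big)^{1/p},
\end{equation}
where $J$ ranges over random variables that take at most $N$ values and depend arbitrarily on the sample. It measures the part of the sampling error that can be described in $\log_2N$ bits. Theorem~\ref{thm:oracle} shows that, for any model with a $\delta$-net of size $N$, the quantity $\delta+\Gamma_n$ can take the place of the full empirical error in robust estimation. The estimator needs neither the outlier fraction $\eps$ nor the distance $\rho$ from the data distribution to the model.

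We then find the order of $\Gamma_n$ for the uniform law on $[0,1]^k$ (Theorem~\ref{thm:matching}) and prove matching minimax lower bounds (Theorem~\ref{thm:minimax}). For example, when $p=2$, $k\ge3$, and $\log N\le n$, the hardest family of $N$ Lipschitz generators on $[0,1]^k$ has minimax risk of order
\[
\rho\;+\;\eps^{1/2+1/k}\;+\;\frac{(\log N)^{1/2-1/k}}{\sqrt n}.
\]
The Wasserstein analogue of the Le Cam--Birg\'e equation is therefore
\begin{equation}\label{eq:lecam}
n\delta^2=\big(\log N(\delta)\big)^{1-2/k}.
\end{equation}
It holds for $p<2k/(k-2)$. For larger $p$ the rate is different, because the error is driven by small regions that receive no samples.

Solving \eqref{eq:lecam} gives the minimax rate for arbitrary H\"older generators, without logarithmic factors (Corollary~\ref{cor:holder}). For $L$-Lipschitz generators with Gaussian input and $P$ parameters, we obtain $\W_2$ risk $\rho+L\sqrt{\eps+P/n}$ up to one logarithm, in any dimension (Corollary~\ref{cor:parametric}). These results are statistical: our estimator compares all pairs in a net and is not efficient in general.

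\subsection{Related Work}

The closest results are the dual form of \citet{nietert2022} and the risk bounds of \citet{nietert2023}. We use their duality theorem and keep their contamination term. Other approaches to robust Wasserstein estimation include \citet{ma2023}, \citet{nietert2024}, and \citet{xu2026}. Minimum Wasserstein estimators are studied by \citet{bernton2019}, and \citet{schreuder2021} bound the risk of generative models at the rate of the latent empirical measure, allowing for contamination.

Faster rates are known in two settings. The first is $p=1$, where the loss is an integral probability metric and empirical process theory applies \citep{liang2021}. For $\beta$-H\"older generators, \citet{chae2022} proves an upper bound of order $n^{-\beta/(2\beta+k)}$ and a lower bound of order $n^{-\beta/(2\beta+k-2)}$. \citet{stephanovitch2024} attain the latter exponent, up to logarithms, for generators on the torus. The second setting allows $p>1$ but assumes a density. \citet{nilesweed2022} treat smooth densities on a cube, and \citet{divol2022} treats densities bounded below on smooth manifolds of positive reach. When densities are bounded below, these works compare $\Wp$ with a negative Sobolev or Besov norm on the support. A general generator has no such regular support, since its image can fold, cross itself, and change dimension. To our knowledge, the minimax rate for this model was not known for any $p>1$ when $\beta>1$ and $k\ge3$.

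Several of our tools are classical. Estimation by pairwise tests goes back to \citet{lecam1973}, \citet{birge1983}, and \citet{yatracos1985}, and our selection rule is that of \citet{birge2006}. See \citet{bousquet2019} and \citet{kale2026} for sharp results in total variation (TV). \citet{baraud2021} constructs such tests for $\W_1$ on an interval, and discriminators tailored to the generator class appear in \citet{bai2019} and \citet{chae2022}. Bounding a maximum through the information carried by its maximizer follows \citet{russo2016}, and the entropy inequality that we use is due to \citet{csiszar1984}. When $\log N\ge n$, the upper bound in Theorem~\ref{thm:matching} is the classical matching rate \citep{akt1984,goldman2021}. Its proof uses the flow bound of \citet{peyre2018} and \citet{ledoux2017}, and a splitting argument of \citet{hedberg1972}.

\paragraph{Notation and Preliminaries.}
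Throughout, $(\cX,\sd)$ is complete and separable, $p\in[1,\infty)$, and $\cP_p(\cX)$ is the set of probability measures with finite $p$th moment. For a random variable $Y$, we write $\|Y\|_p=(\E|Y|^p)^{1/p}$. We denote relative entropy by $\KL$, the push-forward of $\nu$ under $g$ by $g_\#\nu$, the uniform law on $[0,1]^k$ by $\lambda$, and the standard Gaussian law on $\R^k$ by $\gamma_k$. For $\cG\subseteq\cP_p(\cX)$, set $\Wp(\mu,\cG)=\inf_{\nu\in\cG}\Wp(\mu,\nu)$. A $\delta$-net of $\cG$ is a subset that comes within $\Wp$-distance $\delta$ of every element of $\cG$. Unless stated otherwise, the constants in $\lesssim,\gtrsim,\asymp$ depend only on $p$ and $k$.

For $\eps\in[0,1)$, the robust distance $\Wp^\eps(\mu,\nu)$ is the infimum of $\Wp(\mu',\nu')$ over probability measures $\mu'\le\mu/(1-\eps)$ and $\nu'\le\nu/(1-\eps)$. Let $\Range(f)=\sup f-\inf f$ and $f^c(y)=\inf_x\{\sd(x,y)^p-f(x)\}$. The dual form is
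\begin{equation}\label{eq:dual}
(1-\eps)\,\Wp^\eps(\mu,\nu)^p=\sup_{f\in C_b(\cX)}\int f\dd\mu+\int f^c\dd\nu-\eps\Range(f).
\end{equation}
It was proved for compact $\cX$ by \citet{nietert2022}, and in general by \citet{nietert2023}, who also show that the supremum is attained when $\eps>0$. The case $\eps=0$ is Kantorovich duality. We also use the inequality of \citet{talagrand1996}, which passes to Lipschitz images: if $\nu=g_\#\gamma_k$ with $g$ $L$-Lipschitz, then
\begin{equation}\label{eq:T2}
\W_2(\sigma,\nu)^2\le2L^2\,\KL(\sigma\|\nu)\qquad\text{for all }\sigma.
\end{equation}
In particular, \eqref{eq:T2} holds with $L=s$ for the uniform law on a cube of side $s$.

\section{Robust Estimation over General Families}\label{sec:robust}

We work in the strong contamination model. An adversary sees i.i.d.\ samples $X_1,\dots,X_n\sim\mu$ and replaces at most $\eps n$ of them by arbitrary points. The statistician receives the result, whose empirical measure is $\tilde\mu_n$. Given a family $\cG\subseteq\cP_p(\cX)$, the minimax risk is
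\[
R_n(\cG,\eps,\rho):=\inf_{\hat\nu}\ \sup\ \big\|\Wp(\hat\nu,\mu)\big\|_p.
\]
The supremum is over all adversaries and all $\mu$ with $\Wp(\mu,\cG)\le\rho$. Nothing else is assumed about $\mu$, so its dimension may be much larger than that of the model.

As in \citet{nietert2022}, the effect of outliers is measured by the modulus
\[
\fm(\cG,\eps):=\sup\big\{\Wp(\nu',\nu):\ \nu\in\cG,\ \nu'\in\cP_p(\cX),\ \nu'\le\nu/(1-\eps)\big\}.
\]
We write $\Gamma_n(\cG,N)=\sup_{\nu\in\cG}\Gamma_n(\nu,N)$.

\begin{theorem}[Oracle inequality]\label{thm:oracle}
Let $\delta\ge0$, and suppose that $\cG\subseteq\cP_p(\cX)$ has a $\delta$-net with at most $N$ elements. There is an estimator $\hat\nu$ with values in this net such that, for every $\mu\in\cP_p(\cX)$, every $\eps\in[0,0.49]$, and every adversary,
\[
\big\|\Wp(\hat\nu,\mu)\big\|_p\le C\Big[\Wp(\mu,\cG)+\fm(\cG,2\eps)+\delta+\Gamma_n(\cG,N)\Big].
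\]
Here $C$ is an absolute constant, and $\hat\nu$ does not depend on $\eps$.
\end{theorem}

The estimator is constructed in Section~\ref{sec:duality}, and the proof is in Appendix~\ref{prf:oracle}. Convexity of $\Wp^p$ gives $\Gamma_n(\nu,N)\le\|\Wp(\nu_n,\nu)\|_p$ for every $N$. For totally bounded families, letting $\delta\to0$ therefore recovers the usual bound in terms of the empirical measure. Coarser nets can do much better.

We next show that the theorem is sharp for generative models. Let
\[
\cL_k:=\big\{g_\#\lambda:\ g:[0,1]^k\to\cX\text{ is $1$-Lipschitz}\big\}.
\]
We assume $k\ge3$, since for $k\le2$ the empirical measure already converges at the parametric rate up to a logarithm. Put $p_*=2k/(k-2)$ and $t=\min\{1,(\log N)/n\}$, and define
\[
\psi(n,N):=n^{-1/k}\cdot\begin{cases}t^{1/2-1/k},&p<p_*,\\ t^{1/p}\log^{1/k}(e/t),&p\ge p_*,\end{cases}
\qquad
\chi(\eps):=\begin{cases}\eps,&p<\frac k{k-1},\\ \eps\log^{1/p}(e/\eps),&p=\frac k{k-1},\\ \eps^{1/p+1/k},&p>\frac k{k-1},\end{cases}
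\]
with $\chi(0)=0$.

\begin{theorem}[Minimax risk for generative models]\label{thm:minimax}
Let $k\ge3$, $N\ge2$, $\eps\in[0,0.49]$, and $\rho\ge0$. Then
\[
\sup_{\cG\subseteq\cL_k,\ |\cG|\le N}R_n(\cG,\eps,\rho)\ \lesssim\ \rho+\chi(\eps)+\psi(n,N).
\]
The reverse inequality holds when $\cX=\R^d$ with $d>k$, provided that $p<p_*$ or $N\ge n$.
\end{theorem}

The constants do not depend on $\cX$. The upper bound combines Theorem~\ref{thm:oracle} with the results of Section~\ref{sec:stat}. For the lower bound with $p<p_*$, we perturb the uniform law slightly on each of about $\log N$ cells. For $p\ge p_*$, we use generators whose images carry many thin spikes, a few of which are shortened. Details are in Appendix~\ref{prf:minimax}.

\begin{remark}[Minimum distance estimation]
A new estimator is needed. Take $p=2$, $\eps=0$, $\cG=\{\delta_0,\gamma_d\}$, $\mu=\gamma_d$, and $\log n=o(d)$. With high probability, all samples have squared norm $(1+o(1))d$. For an independent $G\sim\gamma_d$, we then have $\E_G\max_i\langle G,X_i\rangle=o(d)$. Hence $\W_2(\mu_n,\gamma_d)^2\ge(2-o(1))d$, while $\W_2(\mu_n,\delta_0)^2=(1+o(1))d$. The minimum distance estimator selects $\delta_0$ and has error $\sqrt d$; see \citet{stanczuk2021} for this phenomenon. By Proposition~\ref{prop:free} below, the estimator of Theorem~\ref{thm:oracle} has risk $O(n^{-1/2})$ uniformly in $d$.
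\end{remark}

\begin{remark}[Huber contamination]
A sample from $(1-\eps/2)\mu+(\eps/2)\alpha$, with $\alpha$ arbitrary, has at most $\eps n$ outliers except with probability $e^{-\eps n/6}$. Off this event it is covered by Theorem~\ref{thm:oracle}.
\end{remark}

\section{Duality and the Estimator}\label{sec:duality}

Minimum distance estimation maximizes \eqref{eq:dual} over all potentials, and these are rich enough to detect that $\tilde\mu_n$ is discrete. We keep only one potential for each pair of candidates. A \emph{score for $\nu$ at level $\eta$} is a functional on probability measures of the form
\begin{equation}\label{eq:score}
T(\kappa)=\int\varphi\dd\kappa+\int f\dd\nu-\eta\Range(\varphi),
\end{equation}
where $\varphi,f$ are bounded Borel functions with $\varphi(x)+f(y)\le2^{p-1}\sd(x,y)^p$ for all $x,y$. A large value of $T(\tilde\mu_n)$ is evidence against $\nu$.

\begin{proposition}[One discriminator per pair]\label{prop:pair}
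Let $\nu,\nu'\in\cP_p(\cX)$, $\eta\in[0,1/2)$, and $v<(1-2\eta)\Wp^{2\eta}(\nu,\nu')^p$. There are scores $T$ for $\nu$ and $T'$ for $\nu'$, both at level $\eta$, such that $T(\kappa)+T'(\kappa)\ge v$ for every probability measure $\kappa$. If $\eta>0$, one may also take $v=(1-2\eta)\Wp^{2\eta}(\nu,\nu')^p$.
\end{proposition}

The discriminator $\varphi$ comes from a robust dual potential for the pair, moved halfway along the Hopf--Lax semigroup. Thus any data set gives evidence against at least one of two well-separated candidates. The next result shows that there is little evidence against a good candidate.

\begin{proposition}[Finitely many discriminators]\label{prop:finite}
Let $T_1,\dots,T_N$ be fixed scores for $\nu$, at levels at least $\eps$. For every $\mu\in\cP_p(\cX)$ and every adversary,
\[
\E\max_{j\le N}T_j(\tilde\mu_n)\le2^{p-1}\big(\Wp(\mu,\nu)+\Gamma_n(\nu,N)\big)^p.
\]
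If $\mu=\nu$ and $\eps=0$, the supremum of the left side over all choices of scores equals the right side.
\end{proposition}

The range penalty pays for the corrupted points, and the index of the largest score plays the role of $J$ in \eqref{eq:Gamma}. Both propositions are proved in Appendix~\ref{prf:duality}.

\paragraph{The estimator.}
Let $\cG_0$ be the net in Theorem~\ref{thm:oracle}. For distinct $\nu,\nu'\in\cG_0$, let $\eta(\nu,\nu')$ be the largest multiple $\eta$ of $1/n$ in $[0,0.49]$ such that
\[
\Wp^{2\eta}(\nu,\nu')\ge\tfrac12\Wp(\nu,\nu').
\]
The value $\eta=0$ always qualifies. Apply Proposition~\ref{prop:pair} at this level, with
\[
v(\nu,\nu'):=\tfrac1{100}\,2^{-p}\,\Wp(\nu,\nu')^p,
\]
to obtain scores $T_{\nu,\nu'}$ for $\nu$ and $T_{\nu',\nu}$ for $\nu'$. Say that $\nu'$ \emph{defeats} $\nu$ if $T_{\nu,\nu'}(\tilde\mu_n)\ge v(\nu,\nu')/2$. In each pair, at least one member defeats the other. The estimator $\hat\nu$ is a minimizer over $\cG_0$ of
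\[
r(\nu):=\max\{\Wp(\nu,\nu'):\ \nu'\text{ defeats }\nu\},\qquad\max\emptyset:=0,
\]
with ties broken by a fixed order. Each pair sets its own robustness level, so $\eps$ is never used.

When $\eps$ is known, there is also a min-max version that resembles a robust Wasserstein GAN.

\begin{proposition}[Known contamination level]\label{prop:known}
Let $\eps\in(0,1/2)$ and $|\cG_0|\le N$. For each pair in $\cG_0$, take scores from Proposition~\ref{prop:pair} with $\eta=\eps$ and $v=(1-2\eps)\Wp^{2\eps}(\nu,\nu')^p$, and set $T_{\nu,\nu}=0$. If $\hat\nu$ minimizes $\max_{\nu'}T_{\nu,\nu'}(\tilde\mu_n)$ over $\nu\in\cG_0$, then for every $\nu\in\cG_0$,
\[
(1-2\eps)^{1/p}\,\big\|\Wp^{2\eps}(\hat\nu,\nu)\big\|_p\le2\,\Wp(\mu,\nu)+2\,\Gamma_n(\nu,N).
\]
\end{proposition}

\section{Statistical Analysis}\label{sec:stat}

It remains to bound $\Gamma_n$ and $\fm$. Our starting point is that conditioning on a variable with $N$ values changes a typical sample point very little:
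\begin{equation}\label{eq:entropy}
\E\,\KL\big(\E[\nu_n\mid J]\,\big\|\,\nu\big)\le\frac{\log N}n.
\end{equation}
This is proved in Lemma~\ref{lem:basic}. Recall that $t=\min\{1,(\log N)/n\}$.

\subsection{Dimension-Free Bounds}

\begin{proposition}[Concentration and moments]\label{prop:free}
\leavevmode
\begin{enumerate}
\item[(i)] If $p\le2$ and $\nu$ satisfies \eqref{eq:T2}, then $\Gamma_n(\nu,N)\le L\sqrt{2(\log N)/n}$ and $\fm(\{\nu\},\eps)\le L\sqrt{2\log(1/(1-\eps))}$.
\item[(ii)] If $q>p$ and $\|\sd(\cdot,x_0)\|_{L^q(\nu)}\le M$ for some $x_0$, then $\Gamma_n(\nu,N)\le4M\,t^{\min\{1/(2p),\,1/p-1/q\}}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{prf:free}. For $p=2$, part (i) leads to the classical equation $n\delta^2=L^2\log N(\delta)$, now with covering numbers in $\W_2$.

\subsection{Optimal Matching with Limited Information}

In a fixed dimension, \eqref{eq:entropy} alone is wasteful. It would allow all $\log N$ units of information to be spent on one large-scale displacement, whereas the sample has only a few small fluctuations at large scales. The next theorem accounts for this.

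\begin{theorem}[Matching with limited information]\label{thm:matching}
For $k\ge3$, $p\in[1,\infty)$, $n\ge1$, and $N\ge2$,
\[
\Gamma_n(\cL_k,N)\le\Gamma_n(\lambda,N)\lesssim\psi(n,N).
\]
Moreover, $\Gamma_n(\lambda,N)\asymp\psi(n,N)$ whenever $p<p_*$ or $N\ge n$.
\end{theorem}

The proof in Appendix~\ref{prf:matching} expands the density of $\E[\lambda_n\mid J]$ over dyadic scales. At scales with fewer than $\log N$ cells, we bound it by the fluctuations of the sample itself. At finer scales, \eqref{eq:entropy} limits the sum of the squared coefficients, while each coefficient keeps the tails of a binomial variable. For $p<p_*$, the dominant scale has about $\log N$ cells. For $p\ge p_*$, it is the scale at which a cell holds about $\log(e/t)$ sample points.

The same expansion controls the modulus, as shown in Appendix~\ref{prf:modulus}.

\begin{proposition}[Modulus for Lipschitz generators]\label{prop:modulus}
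For $k\ge3$ and $\eps\le0.98$, we have $\fm(\cL_k,\eps)\lesssim\chi(\eps)$.
\end{proposition}

\section{Applications}

The following corollaries are proved in Appendix~\ref{prf:applications}.

\subsection{Smooth Generators}

For $\beta\ge1$, let $\cH_\beta$ be the set of laws $g_\#\lambda$, where every coordinate of $g:[0,1]^k\to\R^d$ lies in the unit ball of the H\"older class of order $\beta$. The map $g$ may have any rank and any number of preimages.

\begin{corollary}[H\"older generators]\label{cor:holder}
Let $3\le k\le d$, $\beta\ge1$, and $1\le p<2k/(k-2)$. With constants depending on $p,k,d,\beta$,
\[
R_n(\cH_\beta,0,0)\asymp n^{-\frac\beta{2\beta+k-2}},
\]
and for all $\eps\le0.49$ and $\rho\ge0$,
\[
R_n(\cH_\beta,\eps,\rho)\lesssim\rho+\chi(\eps)+n^{-\frac\beta{2\beta+k-2}}.
\]
\end{corollary}

The range of $p$ contains $[1,2]$ in every dimension. The exponent equals the one found by \citet{nilesweed2022} for $(\beta-1)$-smooth densities that are bounded below on a known cube. In this range, therefore, an unknown and singular support does not slow the rate. The new part of the corollary is the upper bound; the lower bound is the standard one mentioned in Section~1.2.

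\subsection{Parametric Generators}

\begin{corollary}[Dimension-free rate]\label{cor:parametric}
Let $p=2$, let $\Theta$ be a subset of the unit ball of $\R^P$, and let $\cG=\{(g_\theta)_\#\gamma_k:\theta\in\Theta\}$. Suppose that each $g_\theta:\R^k\to\R^d$ is $L$-Lipschitz and that $\|g_\theta-g_{\theta'}\|_{L^2(\gamma_k)}\le\Lambda|\theta-\theta'|$. Then, for $\eps\le0.49$,
\[
R_n(\cG,\eps,\rho)\le C\bigg[\rho+L\sqrt{\eps+\frac{P\log(2+\Lambda\sqrt n/L)}n}\,\bigg],
\]
where $C$ is an absolute constant.
\end{corollary}

This applies to neural generators with bounded weights and Lipschitz activations, and it needs no identifiability. Under a covariance bound alone, \citet{nietert2022} showed that outliers cost a factor $\sqrt d$. That factor is absent here.

\subsection{Estimating the Distance}

Finally, we give a finite-sample form of the upper bound of \citet[Theorem~1]{nietert2022} for estimating $\Wp$ itself.

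\begin{corollary}[Robust estimation of $\Wp$]\label{cor:distance}
Let $q>p$. Suppose that every element of $\cG$ satisfies the moment bound of Proposition~\ref{prop:free}(ii), and that $\cG$ has a $\delta$-net of size $N$. Let $\mu,\mu'$ be within distance $\rho$ of $\cG$, and let $\hat\nu,\hat\nu'$ be computed from $\eps$-contaminated samples of size $n$ from each, where $\eps\le0.49$. Then, with a constant depending on $p$ and $q$,
\[
\big\|\Wp(\hat\nu,\hat\nu')-\Wp(\mu,\mu')\big\|_p\lesssim\rho+\delta+M\eps^{\frac1p-\frac1q}+M\Big(\frac{\log N}n\Big)^{\min\{\frac1{2p},\,\frac1p-\frac1q\}}.
\]
\end{corollary}

\section{Summary and Concluding Remarks}

We showed that robust estimation under $\Wp$ can be governed by the entropy of the model instead of the convergence of the empirical measure. The range-penalized dual supplies one robust discriminator for each pair of candidates, and the compressed empirical distance is exactly the worst-case price of using finitely many discriminators. Computing it on the cube gave sharp risk bounds for finite families of Lipschitz generators, and the minimax rate for H\"older generators below the Sobolev exponent.

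Several questions remain open. Theorem~\ref{thm:minimax} concerns the hardest family of a given size, and a particular family may be easier. For $\cH_\beta$ with $\beta>1$, we have not determined the rate when $p\ge p_*$, and we do not claim that $\chi(\eps)$ is the optimal contamination term. It would also be useful to find generator classes for which the pairwise discriminators can be searched efficiently.

\appendix

\section{Proofs of Main Results}

\subsection{Preliminary Results}

\begin{lemma}\label{lem:basic}
Inequality \eqref{eq:entropy} holds. Moreover, if $g$ is $L$-Lipschitz, then $\Gamma_n(g_\#\nu,N)\le L\,\Gamma_n(\nu,N)$ and $\fm(\{g_\#\nu\},\eps)\le L\,\fm(\{\nu\},\eps)$.
\end{lemma}

\begin{proof}
Given $J=j$, the law $P_j$ of the sample has density at most $1/\PP(J=j)$ with respect to $\nu^{\otimes n}$. Let $P_{j,1},\dots,P_{j,n}$ be its marginals, whose average is $\E[\nu_n\mid J=j]$. Relative entropy is convex, and it is superadditive with respect to a product measure. Thus
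\[
n\,\KL\big(\E[\nu_n\mid J=j]\,\big\|\,\nu\big)\le\sum_i\KL(P_{j,i}\|\nu)\le\KL(P_j\|\nu^{\otimes n})\le\log\frac1{\PP(J=j)}.
\]
The average of the right side over $j$ is the entropy of $J$, which is at most $\log N$.

For the second claim, take an i.i.d.\ sample $Y_i\sim g_\#\nu$ and a variable $J$. After enlarging the probability space, we can write $Y_i=g(Z_i)$ with $Z_i\sim\nu$ i.i.d. Push-forward commutes with conditional expectation and multiplies $\Wp$ by at most $L$, which gives the bound on $\Gamma_n$. A measure with density $u\le1/(1-\eps)$ with respect to $g_\#\nu$ is the push-forward of $(u\circ g)\nu$, which gives the bound on $\fm$.
\end{proof}

For $l\ge0$, let $A_l$ be the operator that averages a function on $[0,1]^k$ over each dyadic cube of side $2^{-l}$.

\begin{lemma}[Dyadic flow]\label{lem:flow}
Let $u$ be a bounded probability density on $[0,1]^k$, and set $D_l=A_l|A_{l+1}u-A_lu|$. Then
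\[
\Wp(u\lambda,\lambda)\le p\,2^k\,\Big\|\sum_{l\ge0}2^{-l}D_l\Big\|_{L^p(\lambda)}.
\]
\end{lemma}

\begin{proof}
Fix a dyadic cube $Q$ of side $2^{-l}$. On $Q$, the function $A_{l+1}u-A_lu$ is a combination of the $2^k-1$ Haar functions of $Q$, normalized to take the values $\pm1$. The coefficients are at most $D_l$ in absolute value. Each Haar function $h$, extended by zero, has integral zero along all lines in some coordinate direction $e_i$. The vector field $e_i\int_{-\infty}^{x_i}h$ is then supported in $Q$, is bounded by $2^{-l}$, and has distributional divergence $h$.

Summing over Haar functions, cubes, and levels gives a bounded field $V$, supported in $[0,1]^k$, with
\[
\operatorname{div}V=(u-1)\mathbf 1_{[0,1]^k},\qquad|V|\le2^k\sum_l2^{-l}D_l.
\]
For $p=1$, the claim follows from Kantorovich--Rubinstein duality. For $p>1$, the densities $u_\theta=1-\theta+\theta u$, $\theta\in[0,1)$, solve the continuity equation with velocity $-V/u_\theta$. The $\Wp$-speed of such a curve is at most the $L^p(u_\theta\lambda)$ norm of its velocity \citep[Theorem~8.3.1]{ags2008}. Since $u_\theta\ge1-\theta$, this norm is at most $(1-\theta)^{1/p-1}\|V\|_{L^p(\lambda)}$. Integrating over $\theta$ gives $p\|V\|_{L^p(\lambda)}$.
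\end{proof}

\subsection{Proofs of Propositions \ref{prop:pair}--\ref{prop:known}}\label{prf:duality}

\begin{proof}[Proof of Proposition~\ref{prop:pair}]
By \eqref{eq:dual}, there is $f\in C_b(\cX)$ with
\[
\int f\dd\nu+\int f^c\dd\nu'-2\eta\Range(f)\ge v.
\]
Define $\varphi(x)=\inf_y\{2^{p-1}\sd(x,y)^p-f(y)\}$. Both $\varphi$ and $f^c$ are upper semicontinuous and take values in $[-\sup f,-\inf f]$. In particular, $\Range(\varphi)\le\Range(f)$.

By definition, $\varphi(x)+f(y)\le2^{p-1}\sd(x,y)^p$. Also, for all $x,y,y'$,
\[
f^c(y')\le\sd(y,y')^p-f(y)\le2^{p-1}\sd(x,y')^p+2^{p-1}\sd(x,y)^p-f(y).
\]
Taking the infimum over $y$ gives $-\varphi(x)+f^c(y')\le2^{p-1}\sd(x,y')^p$. Hence $(\varphi,f)$ defines a score $T$ for $\nu$, and $(-\varphi,f^c)$ defines a score $T'$ for $\nu'$. The integrals against $\kappa$ cancel in $T(\kappa)+T'(\kappa)$, and what remains is at least $v$.
\end{proof}

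\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Let $(\varphi_j,f_j)$ define $T_j$, and let $\mu_n$ be the clean empirical measure. Replacing at most $\eps n$ points raises the empirical mean of $\varphi_j$ by at most $\eps\Range(\varphi_j)$. Therefore
\[
T_j(\tilde\mu_n)\le S_j:=\int\varphi_j\dd\mu_n+\int f_j\dd\nu.
\]
Let $J$ be the first index that maximizes $S_j$. We condition on $J$ and integrate the constraint on $(\varphi_J,f_J)$ against an optimal coupling of $\E[\mu_n\mid J]$ and $\nu$. This gives
\[
\E S_J=\E\Big[\int\varphi_J\dd\,\E[\mu_n\mid J]+\int f_J\dd\nu\Big]\le2^{p-1}\,\E\,\Wp\big(\E[\mu_n\mid J],\nu\big)^p.
\]
Enlarge the probability space so that the pairs $(X_i,Y_i)$ are i.i.d.\ from an optimal coupling of $\mu$ and $\nu$. Let $\nu_n$ be the empirical measure of the $Y_i$. The measure $\E[n^{-1}\sum_i\delta_{(X_i,Y_i)}\mid J]$ couples $\E[\mu_n\mid J]$ with $\E[\nu_n\mid J]$, and its expected cost is $\Wp(\mu,\nu)^p$. The triangle and Minkowski inequalities now give
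\[
\big\|\Wp(\E[\mu_n\mid J],\nu)\big\|_p\le\Wp(\mu,\nu)+\Gamma_n(\nu,N),
\]
which proves the inequality.

For the last claim, fix any $J$ in \eqref{eq:Gamma}. Let $(\varphi_j,f_j)$ be $2^{p-1}$ times a nearly optimal pair of Kantorovich potentials for $\E[\nu_n\mid J=j]$ and $\nu$, and use level zero. Then $\E\max_jT_j(\nu_n)\ge\E\,T_J(\nu_n)$, and the latter is arbitrarily close to $2^{p-1}\E\,\Wp(\E[\nu_n\mid J],\nu)^p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:known}]
By the choice of the scores and the minimality of $\hat\nu$,
\[
(1-2\eps)\,\Wp^{2\eps}(\hat\nu,\nu)^p\le T_{\hat\nu,\nu}(\tilde\mu_n)+T_{\nu,\hat\nu}(\tilde\mu_n)\le2\max_{\nu'}T_{\nu,\nu'}(\tilde\mu_n).
\]
Take expectations and apply Proposition~\ref{prop:finite}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:oracle}}\label{prf:oracle}

Rounding $\eps$ down, we may assume that it is a multiple of $1/n$. Let $\nu$ be an element of the net $\cG_0$ closest to $\mu$, so that $\Wp(\mu,\nu)\le\Wp(\mu,\cG)+\delta$. If $\hat\nu\ne\nu$, one of the two defeats the other. In all cases, therefore,
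\[
\Wp(\hat\nu,\nu)\le\max\{r(\hat\nu),r(\nu)\}=r(\nu).
\]

Let $S$ be the maximum of $0$ and the values $T_{\nu,\nu'}(\tilde\mu_n)$ over those $\nu'\ne\nu$ with $\eta(\nu,\nu')\ge\eps$. The zero functional is a score at every level, so $S$ is a maximum of at most $N$ scores. Proposition~\ref{prop:finite} gives
\[
\E S\le2^{p-1}\big(\Wp(\mu,\nu)+\Gamma_n(\nu,N)\big)^p.
\]

Suppose that $\nu'$ defeats $\nu$. If $\eta(\nu,\nu')\ge\eps$, then $v(\nu,\nu')\le2S$, that is, $\Wp(\nu,\nu')\le2(200S)^{1/p}$. If $\eta(\nu,\nu')<\eps$, then $\Wp^{2\eps}(\nu,\nu')<\frac12\Wp(\nu,\nu')$ by the definition of $\eta$. The triangle inequality gives
\[
\Wp(\nu,\nu')\le\Wp^{2\eps}(\nu,\nu')+2\,\fm(\cG,2\eps),
\]
so in this case $\Wp(\nu,\nu')\le4\,\fm(\cG,2\eps)$. We conclude that $r(\nu)\le2(200S)^{1/p}+4\,\fm(\cG,2\eps)$, and hence
\[
\big\|\Wp(\hat\nu,\mu)\big\|_p\le\Wp(\mu,\nu)+4\cdot100^{1/p}\big(\Wp(\mu,\nu)+\Gamma_n(\nu,N)\big)+4\,\fm(\cG,2\eps).
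\]
The theorem follows with $C=401$. \qed

\subsection{Proof of Proposition \ref{prop:free}}\label{prf:free}

For (i), use $\Wp\le\W_2$ and $\|\cdot\|_p\le\|\cdot\|_2$. The bound on $\Gamma_n$ follows from \eqref{eq:T2} and \eqref{eq:entropy}. The bound on $\fm$ follows from \eqref{eq:T2}, because $\nu'\le\nu/(1-\eps)$ implies $\KL(\nu'\|\nu)\le\log(1/(1-\eps))$.

For (ii), we may assume $N\ge2$. Write $\E[\nu_n\mid J]=u\nu$ and $w=\sd(\cdot,x_0)$. Then $\E u=1$ holds $\nu$-a.e. Leaving the common mass in place and coupling the rest arbitrarily gives
\[
\Wp(u\nu,\nu)^p\le2^{p-1}\int w^p|u-1|\dd\nu.
\]
If $t=1$, the bound $\E|u-1|\le2$ finishes the proof. Otherwise $\E\int(\sqrt u-1)^2\dd\nu\le t$, by \eqref{eq:entropy} and the fact that squared Hellinger distance is at most relative entropy. Also $\E(\sqrt u+1)^2\le4$. For any $R\in(0,\infty]$, Cauchy--Schwarz gives
\[
\E\int w^p|u-1|\dd\nu\le2\sqrt t\,\Big(\int_{w\le R}w^{2p}\dd\nu\Big)^{1/2}+2\int_{w>R}w^p\dd\nu.
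\]
If $q\ge2p$, take $R=\infty$ to obtain $2M^p\sqrt t$. If $q<2p$, take $R=Mt^{-1/q}$ to obtain $4M^pt^{1-p/q}$. \qed

\subsection{Proof of Theorem \ref{thm:matching}}\label{prf:matching}

The first inequality follows from Lemma~\ref{lem:basic}. The lower bound on $\Gamma_n(\lambda,N)$ follows from Theorem~\ref{thm:oracle}, with $\delta=\eps=\rho=0$, and the minimax lower bounds of Appendix~\ref{prf:minimax}, which do not use the present theorem.

For the upper bound, note that $1/p_*=1/2-1/k$, and set
\[
\psi_1=n^{-1/k}\,t^{1/p_*},\qquad\psi_2=n^{-1/k}\,t^{1/p}\log^{1/k}(e/t).
\]
Then $\psi\asymp\psi_1+\psi_2$. Since $\Gamma_n$ is nondecreasing in $p$ and $2<p_*$, we may assume $p\ge2$. We may also assume $n\ge3\log(e/t)$. Indeed, this fails only for bounded $n$, where the bound $\Wp\le\sqrt k$ suffices.

Fix $J$ and write $\E[\lambda_n\mid J]=u\lambda$. Let $m_l=n2^{-lk}$ be the expected number of points in a dyadic cube of level $l$. Let $l_1$ be the largest level with $m_{l_1}\ge3\log(e/t)$, and put $s=2^{-l_1}$ and $\bar u=A_{l_1}u$. By maximality of $l_1$,
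\begin{equation}\label{eq:finest}
t\,s^p\lesssim\psi_2^p.
\end{equation}

\paragraph{Step 1: transport within the finest cubes.}
We claim that $\E\,\Wp(u\lambda,\bar u\lambda)^p\lesssim ts^p$. If $t=1$, this holds because no mass needs to move farther than $\sqrt k\,s$. Otherwise, for a cube $Q$ of level $l_1$, let $\sigma_Q$ and $\lambda_Q$ be the conditional laws of $u\lambda$ and $\lambda$ on $Q$. By \eqref{eq:T2},
\[
\Wp(\sigma_Q,\lambda_Q)^p\le(\sqrt k\,s)^{p-2}\,\W_2(\sigma_Q,\lambda_Q)^2\lesssim s^p\,\KL(\sigma_Q\|\lambda_Q).
\]
Sum over $Q$ with weights $\int_Qu\dd\lambda$. By the chain rule, the weighted sum of the relative entropies is at most $\KL(u\lambda\|\lambda)$. The claim now follows from \eqref{eq:entropy}.

\paragraph{Step 2: an $L^2$ budget.}
We claim that
\begin{equation}\label{eq:L2}
\E\|\bar u-1\|_{L^2(\lambda)}^2\lesssim t.
\end{equation}
On a cube of level $l_1$ we have $\bar u=\E[B/m\mid J]$, where $B$ is the binomial count of that cube and $m=m_{l_1}$. If $t=1$, Jensen's inequality bounds the left side of \eqref{eq:L2} by $1/m\le1$. Otherwise we use
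\[
(x-1)^2\le6\,(x\log x-x+1)+4\,(x-2)_+^2,\qquad x\ge0.
\]
Here the first term suffices for $x\le3$, and the second for $x\ge3$. The first term contributes $6\,\E\,\KL(\bar u\lambda\|\lambda)\le6t$, by data processing and \eqref{eq:entropy}. For the second, Jensen's and Chernoff's inequalities give
\[
\E(\bar u-2)_+^2\le\E(B/m-2)_+^2\le\int_0^\infty2x\,e^{-m(1+x)/3}\dd x\lesssim e^{-m/3}\le t.
\]
This proves \eqref{eq:L2}.

Let $D_l$ be as in Lemma~\ref{lem:flow} for the density $\bar u$, so that $D_l=0$ for $l\ge l_1$. All sums below are over $0\le l<l_1$. Define
\[
\xi_l=\sqrt{m_l}\,D_l,\qquad x_l=\frac{2^{lk}}{nt},\qquad a_l=\frac{2^{-l}}{\sqrt{m_l}}=\psi_1\,x_l^{1/p_*}.
\]
Since $k\ge3$, the sequence $a_l$ grows geometrically. We regard $\xi_l$ as a random variable by evaluating it at an independent uniform point of the cube. Lemma~\ref{lem:flow} then reads
\begin{equation}\label{eq:sum}
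\big\|\Wp(\bar u\lambda,\lambda)\big\|_p\lesssim\Big\|\sum_la_l\xi_l\Big\|_p.
\end{equation}
The differences $A_{l+1}\bar u-A_l\bar u$ are orthogonal in $L^2(\lambda)$, and $A_l$ is a contraction. Hence \eqref{eq:L2} gives $\sum_lm_l^{-1}\E\xi_l^2\lesssim t$, which is the same as
\begin{equation}\label{eq:budget}
\sum_lx_l\,\E\xi_l^2\lesssim1.
\end{equation}

\paragraph{Step 3: truncation.}
Fix a cube $Q$ of level $l$, and let $B_{Q'}$ be the sample counts of its $2^k$ children. On $Q$ we have $\xi_l\le\E[\zeta\mid J]$, where
\[
\zeta=2\sqrt{m_l}\,\max_{Q'}\big|B_{Q'}/m_{l+1}-1\big|.
\]
Bernstein's inequality gives $\PP(\zeta>x)\lesssim\exp(-c\min\{x^2,x\sqrt{m_l}\})$ for some $c=c(k)>0$.

Let $y_l=\max\{1,\log x_l\}$. Since $2^{lk}\le n$, we have $y_l\le\log(e/t)\le m_l$. Put $\tau_l=\max\{1,p/c\}\sqrt{y_l}$. For $x\ge\tau_l$,
\[
c\min\{x^2,x\sqrt{m_l}\}\ge c\,x\sqrt{y_l}\ge p\,y_l+c\,(x-\tau_l).
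\]
Applying Jensen's inequality to the convex increasing function $x\mapsto(x-\tau_l)_+^p$, we obtain
\[
\|(\xi_l-\tau_l)_+\|_p\lesssim e^{-y_l}\le\min\{1,1/x_l\}.
\]
Set $\bar\xi_l=\min\{\xi_l,\tau_l\}$. Because $0<1/p_*<1$, and $\tau_l\lesssim1$ when $x_l\le1$, summing geometric series gives
\[
\sum_la_l\|(\xi_l-\tau_l)_+\|_p+\sum_{l:\,x_l\le1}a_l\|\bar\xi_l\|_p\lesssim\psi_1.
\]
It remains to bound $F:=\sum_{l:\,x_l>1}a_l\bar\xi_l$.

\paragraph{Step 4: the case $2\le p<p_*$.}
By \eqref{eq:budget}, $\E\bar\xi_l^{\,p}\le\tau_l^{p-2}\,\E\xi_l^2\lesssim\tau_l^{p-2}/x_l$. Since $1/p_*<1/p$,
\[
\|F\|_p\lesssim\psi_1\sum_{l:\,x_l>1}x_l^{1/p_*-1/p}\,y_l^{1/2}\lesssim\psi_1.
\]

\paragraph{Step 5: the case $p\ge p_*$.}
Here $p>2$. Choose $\tau\asymp\log^{1/2}(e/t)$ with $\tau\ge\tau_l$ for all $l$, and let $U=\sum_la_l^p\,\xi_l^2$. For any $z>0$, split the sum defining $F$ according to whether $a_l\le z$. Bounding the first part directly and the second by Cauchy--Schwarz,
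\[
F\le\tau\sum_{a_l\le z}a_l+U^{1/2}\Big(\sum_{a_l>z}a_l^{2-p}\Big)^{1/2}\lesssim\tau z+U^{1/2}z^{1-p/2}.
\]
Taking $z=(U/\tau^2)^{1/p}$ yields the pointwise bound $F^p\lesssim\tau^{p-2}U$, which also holds when $U=0$.

Since $p\ge p_*$, the ratio $a_l^p/x_l$ is nondecreasing in $l$. Therefore \eqref{eq:budget} gives
\[
\E U\lesssim\frac{a_{l_1}^p}{x_{l_1}}=t\,s^p\,m_{l_1}^{1-p/2}.
\]
As $\tau^2\lesssim m_{l_1}$, we obtain $\E F^p\lesssim ts^p$.

Combining Step 1 with \eqref{eq:sum}, Steps 3--5, and \eqref{eq:finest} gives $\|\Wp(u\lambda,\lambda)\|_p\lesssim\psi_1+\psi_2$, uniformly in $J$. \qed

\subsection{Proof of Proposition \ref{prop:modulus}}\label{prf:modulus}

By Lemma~\ref{lem:basic}, it suffices to treat $\lambda$, and we may assume $\eps>0$. Let $u\le1/(1-\eps)$ be a probability density and put $w=|u-1|$. Then $w\le50$ and $\int w\dd\lambda\le100\eps$. In Lemma~\ref{lem:flow} we have $D_l\le2A_lw$. Let $l_0$ be the least level with $2^{-l_0k}\le\eps$. The fine levels contribute
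\[
\sum_{l>l_0}2^{-l}\|A_lw\|_{L^p(\lambda)}\lesssim\eps^{1/k+1/p}\le\chi(\eps).
\]
For the coarse levels, write $\sum_{l\le l_0}2^{-l}A_lw=\int K(\cdot,y)w(y)\dd\lambda(y)$. Here $K(x,y)$ is the sum of $2^{l(k-1)}$ over the levels $l\le l_0$ at which $x$ and $y$ share a dyadic cube. This sum is at most twice its largest term, so
\[
\|K(\cdot,y)\|_{L^p(\lambda)}^p\lesssim\sum_{l\le l_0}2^{l((k-1)p-k)}\asymp\big(\chi(\eps)/\eps\big)^p.
\]
By Minkowski's integral inequality, the coarse levels also contribute $O(\chi(\eps))$. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}\label{prf:minimax}

The upper bound follows from Theorem~\ref{thm:oracle} with $\delta=0$, the upper bound in Theorem~\ref{thm:matching}, and Proposition~\ref{prop:modulus}.

For the lower bound, it suffices to give one family for each term. Our generators have Lipschitz constants depending only on $k$, and rescaling places their laws in $\cL_k$. We use the two-point method, Assouad's lemma, and Fano's inequality \citep[Chapter~2]{tsybakov2009}. When $\mu$ lies in a finite family, we may assume that the estimator does too, since projecting onto the family at most doubles the error.

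\paragraph{Misspecification.}
Take $\cG=\{\delta_0\}$, $\theta=1/(4n)$, and $|x|=\rho\theta^{-1/p}$. The laws $\delta_0$ and $(1-\theta)\delta_0+\theta\delta_x$ are at distance $\rho$, and their $n$-fold products are within TV distance $1/4$. Hence the risk is $\gtrsim\rho$.

\paragraph{Contamination.}
Let $\eta=\eps/4>0$ and $h(r)=(\eta+(1-\eta)r^k)^{1/k}$. On $[0,1]$, the function $h$ is increasing and $1$-Lipschitz, and $h(r)\ge r$. For $Z\sim\lambda$, let $\nu$ and $\nu'$ be the laws of $\|Z\|_\infty$ and $h(\|Z\|_\infty)$, placed on a coordinate axis. The $k$th powers of these two variables are uniform on $[0,1]$ and on $[\eta,1]$. Thus $\nu=(1-\eta)\nu'+\eta\alpha$ for a probability measure $\alpha$.

Given samples from $\nu'$, let the adversary replace each one independently with probability $\eta$ by a draw from $\alpha$, unless this would exceed its budget. By Markov's inequality, the data are then within TV distance $1/4$ of $\nu^{\otimes n}$. So the risk over $\{\nu,\nu'\}$ is $\gtrsim\Wp(\nu,\nu')$. For $\eta^{1/k}/4\le r\le1/2$, we have $h(r)\lesssim r$, and therefore
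\[
h(r)-r\ge\frac{\eta(1-r^k)}{k\,h(r)^{k-1}}\gtrsim\eta\,r^{1-k}.
\]
The monotone coupling is optimal on the line, so
\[
\Wp(\nu,\nu')^p=\int_0^1(h(r)-r)^p\,kr^{k-1}\dd r\gtrsim\eta^p\int_{\eta^{1/k}/4}^{1/2}r^{(k-1)(1-p)}\dd r\asymp\chi(\eps)^p.
\]

\paragraph{Sampling: dense perturbations.}
Let $m\ge1$ be an integer with $m^k\le n$. Divide $[0,1]^k$ into cells $Q$ of side $s=1/m$, with lower corners $z_Q$. Fix a smooth nonzero function $b\ge0$, supported in $[1/4,3/4]^k$, with $|\nabla b|\le1$. Put $a=\frac18\sqrt{m^k/n}$. For signs $\sigma=(\sigma_Q)$, define
\begin{equation}\label{eq:dense}
g_\sigma(z)=z+as\sum_Q\sigma_Q\,b\Big(\frac{z-z_Q}s\Big)e_1,\qquad\nu_\sigma=(g_\sigma)_\#\lambda.
\end{equation}
The map $g_\sigma$ is a bijection of the middle subcube of each cell and is the identity elsewhere. The density of $\nu_\sigma$ lies between $1/(1+a)$ and $1/(1-a)$. Changing one sign changes this density on one cell only, and the squared $L^2$ distance between the square roots of the two densities is at most $4a^2s^k=1/(16n)$. The corresponding $n$-fold products are therefore within TV distance $1/4$.

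Fix a Lipschitz function $w$ that vanishes outside $(0,1)^k$ and equals $z_1$ on $[1/4,3/4]^k$. The function $\sum_Q(\sigma_Q-\sigma'_Q)\,s\,w((z-z_Q)/s)$ is $O(1)$-Lipschitz. Integrating it against $\nu_\sigma-\nu_{\sigma'}$ gives
\[
\W_1(\nu_\sigma,\nu_{\sigma'})\gtrsim a\,s^{k+1}\,\#\{Q:\sigma_Q\ne\sigma'_Q\}.
\]
Assouad's lemma now yields
\begin{equation}\label{eq:assouad}
R_n(\{\nu_\sigma\},0,0)\gtrsim as\asymp m^{k/2-1}/\sqrt n.
\end{equation}
Choose the largest $m$ with $m^k\le\min\{n,\log_2N\}$. The family then has at most $N$ elements, and its risk is $\gtrsim n^{-1/k}t^{1/2-1/k}$. This is of order $\psi(n,N)$ if $p<p_*$ or $t\ge1/256$.

\paragraph{Sampling: sparse perturbations.}
Now let $t<1/256$ and $N\ge n$. Set
\[
B=\lceil t^{-1/2}\rceil,\qquad K=\Big\lfloor\frac{\log N}{\log B}\Big\rfloor,\qquad m=\Big\lceil\Big(\frac{4n}{\log B}\Big)^{1/k}\Big\rceil,\qquad s=\frac1m.
\]
Then $16\le B\le n\le N$, so $K\asymp nt/\log B$. Also $ns^k\le\frac14\log B$, $s^k\asymp(\log B)/n$, and $KB\le2n\sqrt t/\log B\le m^k$. Divide $[0,1]^k$ into $m^k$ cells, and select $K$ disjoint groups of $B$ cells each. A vector $v\in\{1,\dots,B\}^K$ marks one cell in each group. There are $B^K\le N$ such vectors.

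On a cell with center $c$, write $r=\|z-c\|_\infty$ and define
\[
g_v(z)=\Big(c+(z-c)\big(2-\tfrac s{2r}\big)_+\ ,\ \ \theta\,\big(\tfrac s4-r\big)_+\Big)\in\R^k\times\R,
\]
where $\theta=1/2$ on marked cells and $\theta=1$ on all others. At $r=0$, the first component is $c$. The map equals $(z,0)$ on cell boundaries and is $O(1)$-Lipschitz. It sends the outer part of each cell into $\R^k\times\{0\}$, and the middle part $\{r\le s/4\}$ onto a vertical spike of height $\theta s/4$ above $c$. Let $\nu_v=(g_v)_\#\lambda$.

The portion of an unmarked spike above height $3s/16$ has mass $(s/8)^k$. If the same cell is marked by $v'$, this portion is at distance at least $s/16$ from the support of $\nu_{v'}$. Hence
\begin{equation}\label{eq:sep}
\Wp(\nu_v,\nu_{v'})^p\gtrsim s^{k+p}\,\#\{i:v_i\ne v'_i\}.
\end{equation}
The density of a marked spike with respect to an unmarked one, at height $y<s/4$, is
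\[
2\Big(\frac{(s/4-2y)_+}{s/4-y}\Big)^{k-1}\le2.
\]
Consequently, $\nu_v$ has relative entropy at most $s^k$ with respect to the law obtained by removing the mark in group $i$. That law does not depend on $v_i$.

Take $v$ uniformly at random. Given the other coordinates, the mutual information between $v_i$ and the sample is at most $ns^k\le\frac14\log B$. Since $B\ge16$, Fano's inequality shows that any estimate of $v_i$ is wrong with probability at least $1/2$. By \eqref{eq:sep},
\[
R_n(\{\nu_v\},0,0)^p\gtrsim Ks^{k+p}\asymp t\,\Big(\frac{\log(e/t)}n\Big)^{p/k}.
\]
For $p\ge p_*$, the right side is $\psi(n,N)^p$. \qed

\subsection{Proofs of Corollaries \ref{cor:holder}--\ref{cor:distance}}\label{prf:applications}

\begin{proof}[Proof of Corollary~\ref{cor:holder}]
The generators in $\cH_\beta$ are uniformly Lipschitz. The unit H\"older ball on $[0,1]^k$ has sup-norm entropy $O(\delta^{-k/\beta})$ \citep{kt1959}, and $\Wp(g_\#\lambda,g'_\#\lambda)\le\|g-g'\|_\infty$. So for $\delta\le1$, the class $\cH_\beta$ has a $\delta$-net with $\log N\lesssim\delta^{-k/\beta}$. Theorems~\ref{thm:oracle} and~\ref{thm:matching} and Proposition~\ref{prop:modulus} give
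\[
R_n(\cH_\beta,\eps,\rho)\lesssim\rho+\chi(\eps)+\delta+n^{-1/2}\,\delta^{-(k-2)/(2\beta)}.
\]
Take $\delta=n^{-\beta/(2\beta+k-2)}$.

For the lower bound, use \eqref{eq:dense} with $m=\lfloor n^{1/(2\beta+k-2)}\rfloor$. Then $m^k\le n$ and $a\le s^{\beta-1}$, so the maps $g_\sigma$ have uniformly bounded H\"older norm of order $\beta$. After rescaling, their laws lie in $\cH_\beta$, and \eqref{eq:assouad} gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:parametric}]
Take $\delta=L/\sqrt n$. A volume argument in $\Theta$ gives a $\delta$-net of $\cG$ with at most $(1+2\Lambda/\delta)^P$ elements. Apply Theorem~\ref{thm:oracle} and Proposition~\ref{prop:free}(i), noting that $\log(1/(1-2\eps))\le100\eps$ for $\eps\le0.49$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:distance}]
The error is at most $\Wp(\hat\nu,\mu)+\Wp(\hat\nu',\mu')$. We apply Theorem~\ref{thm:oracle} to each term and bound $\Gamma_n$ by Proposition~\ref{prop:free}(ii). For the modulus, let $u\le1/(1-2\eps)$ be a probability density with respect to $\nu\in\cG$. Then $|u-1|\lesssim1$ and $\int|u-1|\dd\nu\lesssim\eps$. The coupling bound of Appendix~\ref{prf:free} and H\"older's inequality give
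\[
\Wp(u\nu,\nu)^p\le2^{p-1}\int\sd(\cdot,x_0)^p\,|u-1|\dd\nu\lesssim M^p\eps^{1-p/q}.
\]
Thus $\fm(\cG,2\eps)\lesssim M\eps^{1/p-1/q}$, as in \citet{nietert2022}.
\end{proof}

\end{document}
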